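# Near Bayes Optimality of Early Stopping for Convex Lipschitz Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze early-stopped gradient flow in an arbitrary well-specified model whose log loss is convex and $L$-Lipschitz in the parameter. No smoothness, curvature or linear structure is assumed. Under a prior $N(0,\tau^2I)$, we prove that the out-of-sample Kullback-Leibler risk of gradient flow, stopped at an explicit time, is at most $C\max(1,L\tau)^4$ times the smallest risk attainable by any procedure. The constant $C$ is universal, so the bound is uniform over dimensions, sample sizes and feature distributions. Some polynomial dependence on $L\tau$ is necessary. We also determine the smallest risk, up to factors of the same kind: it is the average effective dimension of the Fisher information, divided by the sample size. For every fixed signal, we prove an oracle inequality in terms of this effective dimension, with no logarithmic factors and no minimum sample size. All of these results also hold for ridge regularization.

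## 1 INTRODUCTION

Stopping gradient descent early is among the cheapest ways to regularize a model, and it is natural to ask how much accuracy this gives up. For least squares, Ali, Kolter and Tibshirani (2019) gave an answer that is valid for every feature matrix. The estimation risk of gradient flow at time $t$ is within a factor 1.69 of that of ridge regression at $\lambda=1/t$. Under a spherical prior and optimal tuning, the factor is 1.22, for prediction as well as estimation. In the Gaussian model, optimally tuned ridge is the posterior mean, so the second result says that early stopping competes with *every* estimator. Their paper closes by asking about other losses, such as the logistic loss.

Outside of least squares, the flow has no closed form, ridge is not the Bayes rule, and the Bayes risk has no known formula. Existing analyses mostly recover quadratic behavior by assuming curvature, self-concordance or Gaussian features, and then compare rates over classes of problems.

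We show that near Bayes optimality holds, problem by problem, without these assumptions. It suffices that the log loss be convex and Lipschitz, and that the model be correct. Curvature is replaced by the fact that each density in the model integrates to one.

**Summary of Contributions.** Write $J(\beta_0)$ for the Fisher information at the true parameter, and $N(t;\beta_0)=\operatorname{tr}[tJ(\beta_0)(I+tJ(\beta_0))^{-1}]$ for its effective dimension.

- For every $\beta_0$ and every $t\le n/L^2$, the prediction risk of gradient flow is at most a universal constant times the sum of the usual ridge approximation error and $N(t;\beta_0)/n$ (Theorem 1).
- Under a prior $N(0,\tau^2I)$, gradient flow has at most $CB^4$ times the optimal Bayes risk, where $B=\max(1,L\tau)$ (Theorem 2(a)). The worst-case ratio grows at least like $B/\log B$.
- The optimal Bayes risk equals $\mathbb E N(n\tau^2;\beta_0)/n$ up to factors polynomial in $B$, for all sample sizes and dimensions (Theorem 2(b)).
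- In any exponential family with a full parameter space, Lipschitz or not, the in-sample Bayes risk of gradient flow is at most twice that of an exact posterior draw (Theorem 3).

**Related Work.** Wu et al. (2025b) extend the least squares comparison to anisotropic signals under subgaussian designs. Beyond least squares, Wei et al. (2017) analyze early stopping for strongly convex and smooth losses. Wu et al. (2025a) treat logistic regression with Gaussian features, Paik et al. (2025) obtain $n^{-1/2}$ rates in generalized linear models, and Schölpple et al. (2026) obtain faster rates under a variance bound. These works do not compare early stopping with the Bayes rule for a given problem.

For general convex Lipschitz losses, the standard variance term is $L^2t/n$ (Bousquet and Elisseeff, 2002; Hardt et al., 2016). It can be far larger than $N(t;\beta_0)/n$, and dimension-free uniform convergence fails at this level of generality (Feldman, 2016). The closest result to Theorem 1 is the ridge bound of Marteau-Ferey et al. (2019). It assumes generalized self-concordance and a sample size condition, which in its simplest form reads $n\gtrsim L^2tN$. Its constants depend on $L\|\beta_0\|$ unless the bias is small. In return, it allows misspecification, holds with high probability, and has a finer bias term. For logistic regression, Mourtada and Gaïffas (2022) obtain an effective dimension bound in essentially our range of $t$, using an improper estimator.

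Bayes risk under log loss has been studied asymptotically in fixed dimension (Clarke and Barron, 1990), through metric entropy (Haussler and Opper, 1997), and through upper bounds on cumulative risk for Gaussian processes (Seeger et al., 2008). Aubin et al. (2020) found regularized logistic regression to be close to Bayes optimal in a proportional limit with isotropic Gaussian features. We know of no earlier finite-sample counterpart of Theorem 2 for arbitrary bounded features, even in logistic regression.

Our proofs borrow several devices. Perturbing an estimator in order to bound its information about the sample goes back to PAC-Bayesian analysis (Catoni, 2007; see also Xu and Raginsky, 2017; Neu et al., 2021). We pass to individual observations as in Bu et al. (2020), and localize by convex combinations as in van de Geer (2008). Burger and Lucka (2014) used posterior integration by parts to study Bregman losses.

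**Outline.** Section 2 introduces the models and estimators, and Section 3 the notions of risk. Section 4 treats a fixed signal. Section 5 contains the comparison with the Bayes rule. Section 6 gives examples, and Section 7 discusses limitations. The two longer proofs are in the supplement.

## 2 PRELIMINARIES

### 2.1 Convex Lipschitz Models

Let $P_\beta$, $\beta\in\mathbb R^p$, be probability distributions with densities $e^{-\ell(\beta;z)}$ with respect to a common $\sigma$-finite measure. Except in Lemma 3 and Section 5.3, we assume the following.

**Assumption A1.** For every $z$, the function $\ell(\cdot\,;z):\mathbb R^p\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm.

**Assumption A2.** Given $\beta_0$, the data $Z=(z_1,\dots,z_n)$ are i.i.d. from $P_{\beta_0}$.

In regression we take $z=(x,y)$ and absorb the law of $x$ into the base measure. For any distribution of bounded features, A1 covers binary, multinomial and ordinal logistic regression, and linear regression with Laplace, asymmetric Laplace or Huber errors. It also covers all exponential families and conditional random fields with bounded sufficient statistics.

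The letters $c,C$ denote positive universal constants, whose values may change between occurrences.

### 2.2 Gradient Flow and Ridge

Let $F(\beta)=\frac1n\sum_i\ell(\beta;z_i)$. Gradient flow $\hat\beta^{\rm gf}(t)$ is the solution of
$$
\dot\beta(t)\in-\partial F(\beta(t)),\qquad\beta(0)=0.
$$
For any finite convex $F$, there is a unique locally absolutely continuous solution, and $F$ is nonincreasing along it (Brézis, 1973). The ridge estimator $\hat\beta^{\rm ridge}(\lambda)$ minimizes $F(\beta)+\lambda\|\beta\|^2/2$.

Call $b=b(Z)\in\mathbb R^p$ *stable* if it is bounded, measurable and symmetric in the observations, and if replacing one observation moves it by at most $2/L$. We use only two properties of our estimators, both standard.

**Lemma 1.** *Let $b$ be $\hat\beta^{\rm gf}(t)$ or $\hat\beta^{\rm ridge}(1/t)$, with $t>0$.*

*(a) For any finite convex $F$ and every $u\in\mathbb R^p$,*
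$$
F(b)-F(u)\le\frac{\|u\|^2-\|b-u\|^2}{2t}.\tag{1}
$$

*(b) Under A1, $b$ is stable whenever $t\le n/L^2$.*

*Proof.* Along the flow, convexity gives $\frac{d}{ds}\frac12\|\beta(s)-u\|^2\le F(u)-F(\beta(s))$. Integrating and using the monotonicity of $F(\beta(s))$ proves (1). For ridge, (1) follows from strong convexity of the penalized objective.

Replacing an observation changes $F$ by a $(2L/n)$-Lipschitz function. By monotonicity of subdifferentials, the distance between the two flows grows at rate at most $2L/n$, and the two ridge solutions are within $2Lt/n$. Finally, $\|b\|\le Lt$. ∎

**Remark 1.** If each loss has an $M$-Lipschitz gradient, then $k$ steps of gradient descent with step size $\epsilon\le1/M$ satisfy Lemma 1 with $t=k\epsilon$. Part (a) is Theorem 1 of Paik et al. (2025), and part (b) holds because a gradient step is nonexpansive. Our bounds therefore apply in discrete time with no discretization error.

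## 3 MEASURES OF RISK

### 3.1 Prediction Risk

Write $G(\beta)=\mathrm{KL}(P_{\beta_0}\|P_\beta)$ for the excess log loss on a new observation. The prediction risk of $b$ is
$$
\mathrm{Risk}(b;\beta_0)=\mathbb E[G(b)\mid\beta_0].
$$
Although the loss need not be smooth, the score is well defined.

**Lemma 2.** *For every $\beta_0$, the gradient $g(z)=\nabla\ell(\beta_0;z)$ exists for almost every $z$, and has mean zero under $P_{\beta_0}$.*

*Proof.* Fix a direction $v$. For $0<s\le1$, the variables $s^{-1}(e^{\ell(\beta_0;z)-\ell(\beta_0+sv;z)}-1)$ are uniformly bounded and have mean zero. Hence the one-sided derivative of $\ell$ in direction $v$ has mean zero. The derivatives in directions $v$ and $-v$ have a nonnegative sum, which must then vanish almost everywhere. A convex function whose partial derivatives all exist at a point is differentiable there. ∎

The Fisher information and its effective dimension are
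$$
J(\beta_0)=\mathbb E[g(z)g(z)^T\mid\beta_0],\qquad N(t;\beta_0)=\operatorname{tr}\big[tJ(\beta_0)(I+tJ(\beta_0))^{-1}\big].
$$
Note that $N$ is nondecreasing in $t$, and at most $\min(p,L^2t)$. We also define
$$
\phi(\beta;z)=\ell(\beta;z)-\ell(\beta_0;z)-g(z)^T(\beta-\beta_0).\tag{2}
$$
As a function of $\beta$, this is nonnegative, convex and $2L$-Lipschitz. Its mean over $z\sim P_{\beta_0}$ is $G(\beta)$.

### 3.2 Bayes Risk

Under the prior $\beta_0\sim N(0,\tau^2I)$, set
$$
\mathrm{Risk}(b)=\mathbb E\,\mathrm{Risk}(b;\beta_0),\qquad
\mathrm{Risk}^*=\inf_{\hat P}\mathbb E\,\mathrm{KL}(P_{\beta_0}\|\hat P).
$$
The infimum is over all data-dependent distributions $\hat P$, including those outside the model. It is attained by the posterior predictive distribution.

The change of variables $\beta\mapsto\beta/\tau$ replaces $(\tau,L,t,J)$ by $(1,L\tau,t/\tau^2,\tau^2J)$ and preserves all risks. In proofs we may therefore take $\tau=1$. We then write
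$$
m=\mathbb E[\beta_0\mid Z],\qquad d=\mathbb E\|m\|^2 .
$$
The next lemma needs neither independent observations nor a Lipschitz loss.

**Lemma 3.** *Let $\tau=1$, and suppose that the negative log-likelihood $f=nF$ of $Z$ is finite and convex. Put $D(\beta)=f(\beta)-f(\beta_0)-\nabla f(\beta_0)^T(\beta-\beta_0)$.*

*(a) We have $\mathbb E[\nabla f(\beta_0)\mid Z]=-m$.*

*(b) If $\beta_1$ is a posterior draw, independent of $\beta_0$ given $Z$, then $\mathbb ED(\beta_1)=d$.*

*(c) If $b=b(Z)$ satisfies (1) with $t\le n$, then $\mathbb E[F(b)-F(\beta_0)]\le d/(2t)$ and $\mathbb E\|b\|^2\le16d$. If $t=n$, then also $\mathbb ED(b)\le2d$.*

*Proof.* The posterior density is proportional to $e^{-f(\beta)-\|\beta\|^2/2}$. Integration by parts gives (a), as well as
$$
\zeta:=\mathbb E[\nabla f(\beta_0)^T\beta_0\mid Z]=p-\mathbb E[\|\beta_0\|^2\mid Z].
$$
In particular, $\mathbb E\zeta=0$. For each $\beta$, it follows that
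$$
\mathbb E[D(\beta)\mid Z]=f(\beta)-\mathbb E[f(\beta_0)\mid Z]+m^T\beta+\zeta .
$$
Averaging over a posterior draw proves (b).

By Jensen's inequality and (1) with $u=m$,
$$
f(b)-\mathbb E[f(\beta_0)\mid Z]\le\frac nt\Big(m^Tb-\frac{\|b\|^2}2\Big)\le\frac{n\|m\|^2}{2t},
$$
which gives the first claim in (c). It also gives
$$
0\le\mathbb E[D(b)\mid Z]\le\frac nt\Big(2\|m\|\|b\|-\frac{\|b\|^2}2\Big)+\zeta .
$$
The expression in parentheses is at most $4\|m\|^2-\|b\|^2/4$, and also at most $2\|m\|^2$. These two bounds yield the remaining claims. ∎

## 4 RISK BOUNDS AT A FIXED SIGNAL

In this section $\beta_0$ is fixed, and $\operatorname{Var}(b)=\mathbb E\|b-\mathbb Eb\|^2$. The following lemma is our main technical result. It is proved in Section S.2.

**Lemma 4.** *There is a universal constant $C_0\ge1$ such that, for every stable $b$ (which may depend on $\beta_0$) and every $0<t\le n/L^2$,*
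$$
\mathrm{Risk}(b;\beta_0)+\big|\mathbb E[g(z_1)^Tb]\big|
\le136\,\mathbb E[F(b)-F(\beta_0)]+C_0\Big(\frac{\operatorname{Var}(b)}t+\frac{N(t;\beta_0)}n\Big).\tag{3}
$$

The proof adds to $b$ an auxiliary noise vector, shaped by the distribution of the score. The perturbed estimator reveals little about any one observation, so its training and test losses are comparable. The difficulty is to remove the noise without smoothness. Centered noise raises every convex loss on average, while the perturbed densities must still integrate to one. This forces the increase, suitably truncated, to be no larger in order than the variance of the loss, which the Fisher information controls.

**Theorem 1.** *Assume A1 and A2. For all $n$, $p$, $\beta_0\in\mathbb R^p$ and $0<t\le n/L^2$,*
$$
\mathrm{Risk}(\hat\beta^{\rm gf}(t);\beta_0)\le C\bigg[\inf_{u\in\mathbb R^p}\Big\{\mathrm{KL}(P_{\beta_0}\|P_u)+\frac{\|u\|^2}t\Big\}+\frac{N(t;\beta_0)}n\bigg].
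$$
*The same bound holds for $\hat\beta^{\rm ridge}(1/t)$.*

*Proof.* Let $b$ be either estimator. Fix $u$, and put
$$
\mathcal A=G(u)+\frac{\|u\|^2}t+\frac{N(t;\beta_0)}n,\qquad Q=\frac{\mathbb E\|b-u\|^2}t .
$$
For $\delta\in(0,1]$, the estimator $b_\delta=u+\delta(b-u)$ is stable, and $\operatorname{Var}(b_\delta)/t\le\delta^2Q$. Convexity and (1) give $\mathbb E[F(b_\delta)-F(\beta_0)]\le\mathcal A-\delta Q/2$. By Lemma 4,
$$
0\le\mathrm{Risk}(b_\delta;\beta_0)\le(136+C_0)\mathcal A+(C_0\delta^2-68\delta)Q .
$$
Taking $\delta=1/C_0$ shows that $Q\le C\mathcal A$. Taking $\delta=1$ then proves the theorem. ∎

**Remark 2.** At $t=n/L^2$, Theorem 1 gives risk at most $C(p+L^2\|\beta_0\|^2)/n$ in every model satisfying A1. Assumption A2 is essential here. In misspecified logistic regression, no estimator taking values in the model attains a $1/n$ rate with polynomial dependence on the norm of the comparator (Hazan et al., 2014).

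## 5 RELATIVE RISK BOUNDS

### 5.1 Risk Relative to the Bayes Rule

Define
$$
B=\max(1,L\tau),\qquad t_*=n\min(\tau^2,L^{-2}),\qquad\bar N=\mathbb EN(n\tau^2;\beta_0).
$$
We first need a lower bound that applies to all procedures. It is proved in Section S.3.

**Lemma 5.** *If $\tau=1$, then $d+\bar N\le CB^2n\,\mathrm{Risk}^*$.*

We can now prove our main result.

**Theorem 2.** *Assume A1 and A2, and let $\beta_0\sim N(0,\tau^2I)$. The following hold for all $n,p\ge1$.*

*(a) Gradient flow satisfies*
$$
\mathrm{Risk}^*\le\mathrm{Risk}(\hat\beta^{\rm gf}(t_*))\le CB^4\,\mathrm{Risk}^*.
$$

*(b) Both risks are determined by the Fisher information:*
$$
\frac c{B^2}\,\frac{\bar N}n\le\mathrm{Risk}^*\le\mathrm{Risk}(\hat\beta^{\rm gf}(t_*))\le CB^4\,\frac{\bar N}n .
$$

*(c) Parts (a) and (b) hold for $\hat\beta^{\rm ridge}(1/t_*)$ as well. In particular, the Bayes risks of optimally tuned gradient flow and optimally tuned ridge are within a factor $CB^4$ of each other.*

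*Proof.* Rescale so that $\tau=1$, and use $B$ as the Lipschitz constant. Then $t_*=n/B^2\le n$. Let $b$ be either estimator. Average (3) over the prior, note that $\mathbb E\operatorname{Var}(b\mid\beta_0)\le\mathbb E\|b\|^2$, and apply Lemma 3(c). This gives
$$
\mathrm{Risk}(b)\le C\,\frac{B^2d+\bar N}n.\tag{4}
$$
Together with Lemma 5, this proves (a) and the lower bound in (b).

For the upper bound in (b), it suffices by (4) to show that $d\le CB^2\bar N$. We apply Lemma 4 again, this time to
$$
\tilde m=\beta_0+\delta(m-\beta_0),\qquad\delta=\frac1{2C_0B^2}.
$$
To check stability, give one observation a weight $s\in[0,1]$ in the posterior. For a unit vector $v$, the derivative of $v^Tm$ in $s$ is minus the posterior covariance of $v^T\beta$ and that observation's loss. By the variance inequality in (S.1), its magnitude is at most $B$. Replacing an observation therefore moves $m$ by at most $2B$, and moves $\tilde m$ by at most $2/B$. Also, $\|m\|\le nB$ by Lemma 3(a).

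By convexity and Jensen's inequality,
$$
\mathbb E[F(\tilde m)-F(\beta_0)]\le\delta\,\mathbb E[F(m)-F(\beta_0)]\le0 .
$$
By Lemma 2, Lemma 3(a) and symmetry, $\mathbb E[g(z_1)^T\tilde m]=-\delta d/n$. Averaging (3) over the prior now yields
$$
\frac{\delta d}n\le C_0\Big(\frac{\delta^2B^2d}n+\frac{\bar N}n\Big)=\frac{\delta d}{2n}+\frac{C_0\bar N}n .
$$
Hence $d\le4C_0^2B^2\bar N$. The whole argument applies to both estimators, which proves (c). ∎

**Remark 3.** The quantity $L\tau$ bounds the prior standard deviation of the log-likelihood of a single observation. It is a signal-to-noise ratio. In the scaling of Ali et al. (2019), where $\tau^2=r^2/p$, logistic regression with features in $[-1,1]^p$ has $B\le\max(1,r)$ in every dimension. By contrast, $L\|\beta_0\|$ is then of order $r\sqrt p$.

### 5.2 Dependence on the Signal-to-Noise Ratio

Unlike in least squares, the ratio in Theorem 2(a) cannot be bounded independently of $B$.

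**Lemma 6.** *For every $B\ge4$, there is a model with $L=B$ and $\tau=n=p=1$ in which gradient flow and ridge have Bayes risk at least $c(B/\log B)\,\mathrm{Risk}^*$, however they are tuned.*

*Proof.* Let $z\in\{0,1\}$ have success probability $\pi(\beta)=1/(1+e^{-B(\beta-1)})$. If $z_1=0$, the loss is increasing in $\beta$. Both paths then stay in $\beta\le0$, and predict a success probability of at most $e^{-B}$.

With probability at least $c/B$, we have both $|\beta_0-1|\le1/B$ and $z_1=0$. On this event $\pi(\beta_0)\ge1/4$, so the KL loss is at least $B/4-\log2$. Both risks are therefore at least $c$.

On the other hand, a new label differs from $z_1$ with probability $2\mathbb E[\pi(\beta_0)(1-\pi(\beta_0))]\le1/B$. The rule that assigns probability $1-1/B$ to the label $z_1$ thus has risk at most $(\log B+2)/B$. ∎

### 5.3 Relative In-Sample Risk

For in-sample prediction, a comparison with posterior sampling holds with a small explicit constant and no dependence on $B$. Suppose that $Z$ has density $\exp(s(Z)^T\beta-\Lambda(\beta))$, with $\Lambda$ finite on $\mathbb R^p$. This covers Gaussian, logistic and Poisson regression with any fixed feature matrix. Take $nF(\beta)=\Lambda(\beta)-s(Z)^T\beta$. Let $\mathrm{Risk}^{\rm in}(b)$ be $1/n$ times the expected KL divergence from the law of $Z$ under $\beta_0$ to its law under $b$.

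**Theorem 3.** *Let $\beta_0\sim N(0,\tau^2I)$, and let $\beta_1$ be a posterior draw. Then*
$$
\mathrm{Risk}^{\rm in}(\hat\beta^{\rm gf}(n\tau^2))\le2\,\mathrm{Risk}^{\rm in}(\beta_1).
$$

*Proof.* In an exponential family, $D(\beta)$ is the Bregman divergence of $\Lambda$, which equals the KL divergence in question. Apply parts (b) and (c) of Lemma 3. ∎

## 6 EXAMPLES

Let $x$ have any distribution with bounded support. Write $\Sigma=\mathbb E[xx^T]$ and $N_\Sigma(t)=\operatorname{tr}[t\Sigma(I+t\Sigma)^{-1}]$.

**Logistic regression.** Suppose that $\|x\|\le L$. Here $J(\beta_0)\preceq\Sigma/4$ and $G(u)\le(u-\beta_0)^T\Sigma(u-\beta_0)/8$. For all $t\le n/L^2$, Theorem 1 gives
$$
\mathrm{Risk}(\hat\beta^{\rm gf}(t);\beta_0)\le C\Big(\beta_0^T\Sigma(I+t\Sigma)^{-1}\beta_0+\frac{N_\Sigma(t)}n\Big).
$$
This has the form of a least squares bound, even though the curvature of the logistic loss can be arbitrarily small.

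Under the prior, $|x^T\beta_0|\le1$ with probability at least $c/B$ for each $x$, so $\mathbb EJ(\beta_0)\succeq(c/B)\Sigma$. Since $N(t;\beta_0)\ge\operatorname{tr}[tJ(\beta_0)(I+t\Sigma)^{-1}]$, Theorem 2(b) gives
$$
\frac c{B^3}\,\frac{N_\Sigma(n\tau^2)}n\le\mathrm{Risk}^*\le\mathrm{Risk}(\hat\beta^{\rm gf}(t_*))\le CB^4\,\frac{N_\Sigma(n\tau^2)}n .
$$
This determines the learning curve of Gaussian process classification for every bounded kernel of finite rank, uniformly in the rank and with no assumption on eigenvalue decay.

**Median regression.** Let $y=x^T\beta_0+\varepsilon$, with independent standard Laplace errors and $\|x\|\le L$. The loss $|y-x^T\beta|$ has zero Hessian almost everywhere. Nevertheless $J(\beta_0)=\Sigma$, so Theorem 2 applies with $\bar N=N_\Sigma(n\tau^2)$.

## 7 DISCUSSION

At a bounded signal-to-noise ratio, early stopping predicts as well as exact Bayesian inference, up to a constant, in every well-specified convex Lipschitz model. The effective dimension familiar from ridge regression gives the common learning curve, once the feature covariance is replaced by the Fisher information.

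The results have limits. The universal constants produced by Lemma 4 are very large, and we have not tried to optimize them. The correct exponent of $B$ in Theorem 2(a) lies between 1 and 4, and remains open. At a fixed signal we prove a common upper bound for gradient flow and ridge, for $t\le n/L^2$, but no bound on the ratio of their risks. We do not treat estimation risk, or out-of-sample risk for non-Lipschitz models such as Poisson regression.

## References

Ali, A., Kolter, J. Z., and Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares. *AISTATS*.

Aubin, B., Krzakala, F., Lu, Y. M., and Zdeborová, L. (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. *NeurIPS*.

Bakry, D. and Ledoux, M. (1996). Lévy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*

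Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.*

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bu, Y., Zou, S., and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*.

Burger, M. and Lucka, F. (2014). Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. *Inverse Problems*.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.

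Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*

Hazan, E., Koren, T., and Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.

Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. M. (2021). Information-theoretic generalization bounds for stochastic gradient descent. *COLT*.

Paik, S., Zhou, K., Telgarsky, M., and Tibshirani, R. J. (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

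Schölpple, M., Liu, F., and Steinwart, I. (2026). Self-regularized learning methods. arXiv:2603.17160.

Seeger, M. W., Kakade, S. M., and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory*.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.*

Wei, Y., Yang, F., and Wainwright, M. J. (2017). Early stopping for kernel boosting algorithms: a general analysis with localized complexities. *NeurIPS*.

Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. (2025a). Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*.

Wu, J., Bartlett, P. L., Kakade, S. M., Lee, J. D., and Yu, B. (2025b). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

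---

# Supplementary Material

## S.1 Supporting Lemmas

Say that a law on $\mathbb R^p$ is *strongly log-concave with scale $\sigma$* if its density is proportional to $\exp(-U(w)-\|w\|^2/(2\sigma^2))$ for a finite convex $U$. Under such a law, every locally Lipschitz $\psi$ satisfies
$$
\operatorname{Var}\psi\le\sigma^2\,\mathbb E\|\nabla\psi\|^2,\qquad
\mathbb E|\psi-\operatorname{med}\psi|\le\sigma\sqrt{\pi/2}\;\mathbb E\|\nabla\psi\|,\tag{S.1}
$$
where $\operatorname{med}$ denotes a median. The first inequality is due to Brascamp and Lieb (1976). The second is the Cheeger inequality implied by the Gaussian isoperimetric comparison of Bakry and Ledoux (1996).

**Lemma S.1.** *Under such a law, let $\xi$ be a $(\kappa/\sigma)$-Lipschitz function.*

*(a) $\operatorname{Var}\xi\le\min(\kappa^2,\,3\kappa\,\mathbb E|\xi|)$.*

*(b) $\mathbb E|\xi-\mathbb E\xi|^3\le61\kappa\operatorname{Var}\xi$.*

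*(c) If $\kappa\le1/4$, then $\mathbb Ee^{-(\xi-\mathbb E\xi)}\le1+2\operatorname{Var}\xi$.*

*Proof.* Put $\xi_0=\xi-\operatorname{med}\xi$, $v=\operatorname{Var}\xi$ and $a=\kappa\sqrt{\pi/2}$. The function $\operatorname{sign}(\xi_0)|\xi_0|^j$ has median zero, so (S.1) gives
$$
\mathbb E|\xi_0|^j\le ja\,\mathbb E|\xi_0|^{j-1},\qquad j\ge2.\tag{S.2}
$$
A median minimizes mean absolute deviation. Thus $\mathbb E|\xi_0|\le\min(\mathbb E|\xi|,\sqrt v)$, and $v\le\mathbb E\xi_0^2\le2v$.

Part (a) follows from (S.1) and from (S.2) with $j=2$. For (b), we have $\mathbb E|\xi-\mathbb E\xi|^3\le8\,\mathbb E|\xi_0|^3\le48av$.

For (c), iterating (S.2) gives $\mathbb E|\xi_0|^j\le j!\,a^{j-2}v$. Therefore
$$
\mathbb Ee^{-\xi_0}\le1-\mathbb E\xi_0+\frac v{1-a}\le\exp\Big(-\mathbb E\xi_0+\frac{3v}2\Big).
$$
Since $v\le1/16$, we have $e^{3v/2}\le1+2v$. ∎

**Lemma S.2.** *Let $P,Q$ be probability distributions with $\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}\le\eta$, and let $|\psi|\le A$. Then*
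$$
|\mathbb E_P\psi-\mathbb E_Q\psi|\le2\sqrt{\eta\,\mathbb E_Q\psi^2}+A\eta .
$$
*If in addition $\psi\ge0$, then $\mathbb E_P\psi\le2\,\mathbb E_Q\psi+2A\eta$.*

*Proof.* The Hellinger distance satisfies $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le\eta$. The triangle inequality gives $\|\psi\|_{L^2(P)}\le\|\psi\|_{L^2(Q)}+AH$. Cauchy-Schwarz gives $|\mathbb E_P\psi-\mathbb E_Q\psi|\le H(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(Q)})$. Together these prove the first claim. For the second, apply the triangle inequality to $\sqrt\psi$ and square. ∎

## S.2 Proof of Lemma 4

Rescale so that $L=1$ and $t\le n$. Then $\|g\|\le1$, and $\phi$ is 2-Lipschitz. Let $b'$ be $b$ recomputed with $z_1$ replaced by an independent copy, so that $\|b-b'\|\le2$. Put
$$
R=\mathbb E\phi(b';z_1),\qquad S=\mathbb E\phi(b;z_1),\qquad O=\mathbb E[g(z_1)^Tb].
$$
By (2) and Lemma 2,
$$
R=\mathrm{Risk}(b;\beta_0),\qquad\mathbb E[F(b)-F(\beta_0)]=S+O.\tag{S.3}
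$$
We abbreviate $J=J(\beta_0)$, $N(t)=N(t;\beta_0)$ and $T(x)=\min(x,1)$. Fix
$$
\theta=\frac1{192},\qquad\sigma_0=\frac{e^{-193}}{192\cdot386},\qquad\sigma^2=\frac{\sigma_0^2t}n,\qquad k=k_0n .
$$
The universal constant $k_0\in(0,1]$ is chosen in Step 6. No constant in Steps 1–5 depends on it.

**Step 1: the auxiliary noise.** Define
$$
h(x)=e^{-|x|}-1+|x|=x^2\int_0^1(1-r)e^{-r|x|}\,dr .
$$
This function is even, convex and 1-Lipschitz, and $h''(x)=e^{-|x|}\le1$. The ratio $h(x)/x^2$ decreases in $|x|$, the ratio $h(x)/|x|$ increases, and $h(2)>1$. We will use the elementary bounds
$$
\max\Big\{|x|-1,\ \frac{x^2}2-\frac{|x|^3}6,\ \frac12\min\Big(|x|,\frac{x^2}2\Big)\Big\}\le h(x)\le e^{-x}-1+x.\tag{S.4}
$$

Let $\Psi(a)=\mathbb E_z\,h(g(z)^Ta)$, with $z\sim P_{\beta_0}$. Then $\Psi$ is even and convex, $\nabla^2\Psi\preceq J$, and $\Psi(ra)\le r^2\Psi(a)$ for $r\ge1$. In particular, $\Psi(a-a')\le2\Psi(a)+2\Psi(a')$.

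For any $\beta$, the variable $Y=\ell(\beta;z)-\ell(\beta_0;z)$ satisfies $\mathbb Ee^{-Y}=1$ and $g^T(\beta-\beta_0)=Y-\phi(\beta;z)$. By (S.4) and the Lipschitz property of $h$,
$$
\mathbb Eh(Y)\le G(\beta),\qquad\Psi(\beta-\beta_0)\le2G(\beta).\tag{S.5}
$$

Let $w$ be independent of everything else, with density proportional to $e^{-U}$, where
$$
U(w)=k\Psi(w)+\frac{\|w\|^2}{2\sigma^2}.
$$
Its law is symmetric, and strongly log-concave with scale $\sigma$. We claim that
$$
V:=\mathbb E(g(z)^Tw)^2\le\frac{4N(t)}{k}.\tag{S.6}
$$
Apply Lemma S.1(b) to $g(z)^Tw$ for each fixed $z$. With (S.4), this gives $\mathbb E\Psi(w)\ge(1/2-61\sigma/6)V\ge V/4$. Convexity and integration by parts give
$$
k\,\mathbb E\Psi(w)\le k\,\mathbb E[w^T\nabla\Psi(w)]=p-\mathbb E\|w\|^2/\sigma^2 .
$$
The Cramér-Rao inequality for a location family gives $\operatorname{Cov}(w)\succeq(\mathbb E\nabla^2U)^{-1}\succeq(kJ+\sigma^{-2}I)^{-1}$. Hence $k\,\mathbb E\Psi(w)\le N(k\sigma^2)\le N(t)$, proving (S.6).

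**Step 2: information about one observation.** For a symmetric integrable variable $X$ and a real $x$,
$$
\mathbb E[h(X+x)-h(X)]\le\min(|x|,x^2/2)\le2h(x),
$$
because $h$ is 1-Lipschitz, $\mathbb Eh'(X)=0$ and $h''\le1$. Writing $\mathcal L$ for a law, we obtain for each fixed $a$ that
$$
\mathrm{KL}\big(\mathcal L(w+a)\,\|\,\mathcal L(w)\big)=\mathbb E[U(w+a)-U(w)]\le\frac{\|a\|^2}{2\sigma^2}+2k\Psi(a).
$$
Let $\bar b=\mathbb Eb$. Jensen's inequality and (S.5) give $\mathbb E\Psi(b-\bar b)\le4\,\mathbb E\Psi(b-\beta_0)\le8R$. For $0<s\le1$, the mutual information between $b+sw$ and $Z$ therefore satisfies
$$
I(b+sw;Z)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(b+sw\mid Z)\,\|\,\mathcal L(\bar b+sw)\big)\le\frac1{s^2}\Big(\frac{\operatorname{Var}(b)}{2\sigma^2}+16kR\Big).
$$
Since the observations are independent, $\sum_iI(b+sw;z_i)\le I(b+sw;Z)$. By symmetry, the summands are equal. The law of $(b'+sw,z_1)$ is the product of the marginals of $(b+sw,z_1)$, so
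$$
\mathrm{KL}\big(\mathcal L(b+sw,z_1)\,\|\,\mathcal L(b'+sw,z_1)\big)\le\frac\eta{s^2},\qquad
\eta:=\frac{\operatorname{Var}(b)}{2\sigma_0^2t}+16k_0R.\tag{S.7}
$$

**Step 3: the effect of noise on the population loss.** We show that, for every fixed $\beta$ and for $z\sim P_{\beta_0}$,
$$
\mathbb E\,T\big(\theta\phi(\beta+w;z)\big)\le\frac{G(\beta)}{64}+CV.\tag{S.8}
$$
Define three functions of $z$:
$$
\Delta=\mathbb E_w\ell(\beta+w;z)-\ell(\beta;z),\qquad v=\operatorname{Var}_w\ell(\beta+w;z),\qquad\chi=\mathbb E_w(g(z)^Tw)^2 .
$$
We have $\Delta\ge0$ by convexity, and $\chi\le\sigma^2$ by (S.1). Write $\phi=\phi(\beta;z)$, and let $\mathbb E_\beta$ denote expectation under $z\sim P_\beta$. All distributions in the model have the same null sets, so $g$ is also defined $P_\beta$-almost everywhere.

Each $P_{\beta+w}$ has total mass one. By Lemma S.1(c),
$$
1=\mathbb E_\beta\mathbb E_w\,e^{\ell(\beta;z)-\ell(\beta+w;z)}\le\mathbb E_\beta\big[e^{-\Delta}(1+2v)\big].
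$$
As $1-e^{-\Delta}\ge T(\Delta)/2$, it follows that
$$
\mathbb E_\beta T(\Delta)\le4\,\mathbb E_\beta v.\tag{S.9}
$$

The function $w\mapsto\phi(\beta+w;z)$ is nonnegative and 2-Lipschitz, with mean $\phi+\Delta$. By Lemma S.1(a), its variance is at most $6\sigma T(\phi+\Delta)$. The decomposition (2) then gives
$$
v\le2\chi+12\sigma\big(T(\phi)+T(\Delta)\big).
$$
Substituting this into (S.9), and using $48\sigma\le1/2$, we get
$$
\mathbb E_\beta T(\Delta)\le\mathbb E_\beta\big[16\chi+96\sigma T(\phi)\big].
$$
The integrand on the right lies in $[0,97\sigma]$. Applying Lemma S.2 to $P_\beta$ and $P_{\beta_0}$ yields
$$
\mathbb E_\beta T(\Delta)\le32V+386\sigma G(\beta).
$$

We now return to $z\sim P_{\beta_0}$. We have $dP_{\beta_0}/dP_\beta=e^Y$. By (S.4) and (S.5), $P_{\beta_0}(Y>193)\le G(\beta)/192$. Hence, by the choice of $\sigma_0$,
$$
\mathbb E\,T(\Delta)\le\frac{G(\beta)}{192}+e^{193}\big(32V+386\sigma G(\beta)\big)\le\frac{G(\beta)}{96}+CV .
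$$
Finally, concavity and subadditivity of $T$ on $[0,\infty)$ give $\mathbb E_wT(\theta\phi(\beta+w;z))\le\theta\phi+T(\Delta)$. Taking the expectation over $z$ proves (S.8).

**Step 4: comparing $R$ with $S$.** In this step, $\phi(\cdot)$ means $\phi(\cdot\,;z_1)$. Stability gives $\phi(b')\le\phi(b)+4$, and hence $\phi(b')\le\phi(b)+4T(\phi(b'))$. Thus
$$
R\le S+4\,\mathbb ET(\phi(b')).
$$
Next,
$$
\begin{aligned}
\mathbb ET(\phi(b'))
&\le2\,\mathbb ET(\phi(b'+\theta w))\\
&\le4\,\mathbb ET(\phi(b+\theta w))+4\eta/\theta^2\\
&\le4S+4\,\mathbb ET(\theta\phi(b+w))+4\eta/\theta^2\\
&\le4S+8\,\mathbb ET(\theta\phi(b'+w))+C\eta\\
&\le4S+R/8+C(V+\eta).
\end{aligned}
$$
The first line uses $\phi(b')\le\max_\pm\phi(b'\pm\theta w)$ and the symmetry of $w$. The second and fourth use Lemma S.2 and (S.7), with $s=\theta$ and $s=1$, respectively. The third uses $\phi(b+\theta w)\le\phi(b)+\theta\phi(b+w)$, which follows from convexity and nonnegativity. The last is (S.8), applied conditionally on $b'$. Combining the two displays gives
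$$
R\le34S+C(V+\eta).\tag{S.10}
$$

**Step 5: bounding $O$.** Let $X=g(z_1)^T(b+w-\beta_0)$ and $X'=g(z_1)^T(b'+w-\beta_0)$. Then $\mathbb EX=O$, $\mathbb EX'=0$ and $|X-X'|\le2$. Since $h''\le1$ and $\mathbb Ew=0$, (S.5) gives
$$
\mathbb Eh(X')\le\mathbb E\Psi(b'-\beta_0)+V/2\le2R+V/2 .
$$
Put $\epsilon=1/544$ and $A=3+2/\epsilon$, and let $\psi(x)$ be the projection of $x$ onto $[-A,A]$. The function $x-\psi(x)$ is 1-Lipschitz and vanishes on $[-A,A]$. By (S.4),
$$
\big|\mathbb E[X-\psi(X)]-\mathbb E[X'-\psi(X')]\big|\le2\,\mathbb P(|X'|>A-2)\le\epsilon\,\mathbb Eh(X').
$$
Also, $\psi^2\le(A^2/h(A))\,h$. Lemma S.2 and (S.7) therefore give
$$
|\mathbb E\psi(X)-\mathbb E\psi(X')|\le C\sqrt{\eta\,\mathbb Eh(X')}+A\eta\le\epsilon\,\mathbb Eh(X')+C\eta .
$$
Adding these bounds,
$$
|O|\le R/136+C(V+\eta).\tag{S.11}
$$

**Step 6: conclusion.** From (S.10) and (S.11), we have $136(S+O)\ge3R-C(V+\eta)$. A second use of (S.11) gives
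$$
2R+|O|\le136(S+O)+C_1(V+\eta),
$$
where $C_1\ge1$ is universal and does not depend on $k_0$. Choose $k_0=1/(16C_1)$. By (S.6) and the definition of $\eta$,
$$
R+|O|\le136(S+O)+\frac{C_1}{2\sigma_0^2}\,\frac{\operatorname{Var}(b)}t+64C_1^2\,\frac{N(t)}n .
$$
In view of (S.3), this is (3). ∎

## S.3 Proof of Lemma 5

Here $\tau=1$, and each loss is $B$-Lipschitz. Let $z=z_{n+1}$ be an additional observation from $P_{\beta_0}$. Abbreviate $\ell=\ell(\cdot\,;z)$, $\phi=\phi(\cdot\,;z)$ and $g=g(z)$.

Let $\nu_0$ be the posterior given $Z$, and define $d\nu_s\propto e^{-s\ell}\,d\nu_0$ for $s\in[0,1]$. Each $\nu_s$ is strongly log-concave with scale 1, and $\nu_1$ is the law of $\beta_0$ given $(Z,z)$. Put
$$
v(s)=\operatorname{Var}_{\nu_s}\ell,\qquad a(s)=\int\phi\,d\nu_s,\qquad\Gamma=\mathbb E\int_0^1v(s)\,ds .
$$

**Step 1: relating $\Gamma$ to the Bayes risk.** The function $K(s)=\log\int e^{-s\ell}\,d\nu_0$ satisfies $K(0)=0$, $K'(s)=-\int\ell\,d\nu_s$ and $K''=v$. The posterior predictive density at $z$ is $e^{K(1)}$. Hence
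$$
\mathrm{Risk}^*=\mathbb E[-\ell(\beta_0)-K(1)]=\mathbb E[K'(1)-K(1)]=\mathbb E\int_0^1s\,v(s)\,ds .
$$
The derivative $v'(s)$ is minus the third central moment of $\ell$ under $\nu_s$. Lemma S.1(b) gives $|v'|\le61Bv$. With $s_0=1/(61B)$, we thus have $v(s)\le e\,v(s')$ whenever $|s-s'|\le s_0$. Consequently,
$$
\int_0^1v\le(1+e)\int_{s_0}^1v\le\frac{1+e}{s_0}\int_0^1s\,v(s)\,ds,\qquad v(0)\le\frac e{s_0}\int_0^1v .
$$
Taking expectations,
$$
\Gamma\le CB\,\mathrm{Risk}^*,\qquad\mathbb Ev(0)\le CB\,\Gamma.\tag{S.12}
$$
Moreover, $\mathbb E[g\mid\beta_0,Z]=0$, so the linear term in (2) does not contribute to $\mathbb Ea(0)$. This gives
$$
\mathbb Ea(0)=\mathbb E\Big[\int\ell\,d\nu_0-\ell(\beta_0)\Big]=\mathbb E[K'(1)-K'(0)]=\Gamma.\tag{S.13}
$$

**Step 2: bounding $d$.** The function $\phi$ is nonnegative and $2B$-Lipschitz, so Lemma S.1(a) gives $\operatorname{Var}_{\nu_s}\phi\le6Ba(s)$. Therefore
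$$
|a'(s)|=|\operatorname{Cov}_{\nu_s}(\phi,\ell)|\le\sqrt{6B\,a(s)v(s)} .
$$
Integrating the resulting bound on the derivative of $\sqrt a$, and using Cauchy-Schwarz, gives $a(1)\le2a(0)+3B\int_0^1v$. By (S.13), $\mathbb Ea(1)\le5B\Gamma$.

Let $d_+$ be the value of $d$ for the sample of size $n+1$. Lemma 3(b) and the exchangeability of the observations give $d_+=(n+1)\mathbb Ea(1)$. By conditional Jensen, $d\le d_+$. Thus
$$
d\le10Bn\Gamma.\tag{S.14}
$$

**Step 3: bounding $\bar N$.** Let $\Omega$ be the covariance matrix of $\nu_0$. By (2),
$$
g^T\Omega g=\operatorname{Var}_{\nu_0}(\ell-\phi)\le2v(0)+12Ba(0).
$$
Given $\beta_0$, the vector $g$ is independent of $\Omega$. Hence (S.12) and (S.13) imply
$$
\mathbb E\operatorname{tr}[J(\beta_0)\Omega]\le CB\Gamma.\tag{S.15}
$$
Minimizing a quadratic shows that
$$
N(n;\beta_0)=\min_{A\in\mathbb R^{p\times p}}\Big\{n\operatorname{tr}[A^TJ(\beta_0)A]+\|I-A\|_F^2\Big\},
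$$
with minimizer $A=(I+nJ(\beta_0))^{-1}$. We substitute $A=\Omega^{1/2}$. By (S.1), $\Omega\preceq I$, so $\|I-\Omega^{1/2}\|_F^2\le\operatorname{tr}(I-\Omega)$. The law of total variance gives $\mathbb E\operatorname{tr}(I-\Omega)=d$. Using (S.14) and (S.15),
$$
\bar N\le n\,\mathbb E\operatorname{tr}[J(\beta_0)\Omega]+d\le CBn\Gamma .
$$
Combining this with (S.12) and (S.14) proves that $d+\bar N\le CB^2n\,\mathrm{Risk}^*$. ∎
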